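# Single machine rescheduling for new orders: nearly tight bounds in the disruption threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When new jobs are inserted into a single machine schedule, a threshold $\epsilon$ bounds the maximum or the total deviation of the completion times of the old jobs. Minimizing the number of tardy jobs or the total tardiness under either bound is NP-hard. We study how fast the running time of an exact algorithm must grow with $\epsilon$, for integer data and under the Exponential Time Hypothesis. If the initial schedule may be any optimal one, the answer is, up to logarithmic factors in the exponent, $2^{\epsilon}$ for the number of tardy jobs under maximum disruption, and $2^{\sqrt\epsilon}$ for both objectives under total disruption. For total tardiness under maximum disruption it is exactly $2^{\Theta(\sqrt\epsilon)}$, provided that old jobs of equal length are initially in due date order. The lower bounds hold even if an additional pseudo-polynomial factor is allowed.

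## 1 Introduction

In rescheduling for new orders, a set of *old jobs* has been scheduled optimally when a set of *new jobs* arrives. All jobs must then be scheduled so as to minimize the same objective, while the *disruption* of the old jobs stays within a threshold $\epsilon$. For $\epsilon=0$ the old jobs cannot move, and only a classical problem on the new jobs remains. It is therefore natural to ask how quickly the problem becomes harder as $\epsilon$ grows.

Hall and Potts (2004) introduced the model and proved, among other results, that minimizing the maximum lateness under total disruption is strongly NP-hard. Hall, Liu and Potts (2007) allowed arbitrary initial schedules. Rener, Salassa and T'kindt (2023, 2025) considered the number of tardy jobs and the total tardiness. They showed that optimal schedules may have to reorder old jobs and contain idle time. They also proved that both problems are NP-hard under maximum disruption and strongly NP-hard under total disruption, and they called for algorithms for the problems that need idle time. Under maximum disruption, Lendl, Pferschy and Rener (2024) gave a pseudo-polynomial algorithm for total weighted completion time and proved strong NP-hardness for the number of tardy jobs. Yuan (2017) and Heeger et al. (2024) proved strong NP-hardness for related problems with deadlines.

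Strong NP-hardness excludes a polynomial dependence on $\epsilon$, but does not identify the true one. The Exponential Time Hypothesis (ETH) has been used to answer such questions for other scheduling and packing problems, for instance by Jansen, Land and Land (2016) and by Bringmann, Dürr and Węgrzycki (2026). We know of no earlier matching bounds in the disruption threshold.

We consider the four tardiness problems of Rener et al. with integer data. Our contributions are as follows, with all lower bounds assuming ETH:

- we give a dynamic program that allows idle times of any real length, whose dependence on $\epsilon$ is $2^{O(\epsilon)}$ under maximum disruption and $2^{O(\sqrt\epsilon)}$ under total disruption;
- for arbitrary optimal initial schedules, we show that the first exponent is optimal up to a factor $\log^3\epsilon$ for the number of tardy jobs, and the second up to a factor $\log^2\epsilon$ for both objectives;
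- for total tardiness under maximum disruption, with old jobs of equal length initially in due date order, we show that the dependence is $2^{\Theta(\sqrt\epsilon)}$.

Section 2 defines the problems and derives the properties needed by the algorithm. Section 3 contains the algorithm and the lower bounds. Section 4 lists the cases in which a gap remains.

## 2 Structural properties

### 2.1 Notation

Let $J^O\neq\emptyset$ and $J^N$ be the sets of old and new jobs, and let $n$ be the total number of jobs. Job $j$ has a processing time (or length) $p_j\ge1$, and a due date $d_j$ or a weight $w_j\ge 0$. These numbers and $\epsilon$ are integers. We write $p(X)=\sum_{j\in X}p_j$ and $P_O=p(J^O)$.

The objective $f$ is the number of tardy jobs $\overline U$, the total tardiness $\overline T$, the maximum lateness $L_{max}$, or the total weighted completion time $\overline{wC}$. The input contains a sequence $\pi^*$ of the old jobs that is optimal for $f$. It runs from time 0 without idle time and has completion times $C_j^*$.

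A schedule is non-preemptive and may contain idle times of any real length. Its completion times are denoted by $C_j$. The disruption of an old job is $\Delta_j=|C_j-C_j^*|$, and we set $\Delta_{max}=\max_j\Delta_j$ and $\overline\Delta=\sum_j\Delta_j$. The problems are $1|\Delta_{max}\le\epsilon|f$ and $1|\overline\Delta\le\epsilon|f$.

As in Rener et al. (2023), $\pi^*$ may be any optimal sequence unless we say otherwise. We call $\pi^*$ *monotone* if old jobs of equal length appear in nondecreasing order of due dates. Every earliest due date (EDD) sequence is monotone, and $1||\overline T$ always has a monotone optimal sequence.

Time $O^*(\varphi(\epsilon))$ means $\varphi(\epsilon)$ times a polynomial in the input length and the total processing time.

### 2.2 Length of idle times

The *head* of a schedule is the part that ends with the last old job. In a feasible schedule it ends by time $P_O+\epsilon$. Hence the new jobs and the idle times of the head have total length at most $\epsilon$.

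**Property 1.** *For some integer $1\le b\le n$, there is an optimal schedule whose completion times are all multiples of $1/b$.*

*Proof.* Fix the job sequence and the sign of each $C_j-C_j^*$. For $\overline U$, also fix the jobs required to be on time. For $\overline T$, fix the sign of each $C_j-d_j$. For $L_{max}$, add a variable $L$ with constraints $C_j-L\le d_j$. This gives finitely many linear programs, and an optimal schedule is a vertex of one of them.

Every constraint bounds a variable, or a difference of two variables, by an integer. The only exception is the constraint on $\overline\Delta$, whose coefficients are $0$ or $\pm1$. View the other constraints as edges of a graph on the variables and one extra node for the constant 0.

In a basis of tight constraints, these edges form a forest with at most two components. The variables in the component of 0 are integers. If there is a second component, its variables have a common fractional part $\theta$, and the constraint on $\overline\Delta$ belongs to the basis. By linear independence, its coefficients on this component sum to $\pm b$ with $1\le b\le n$. Thus $b\theta$ is an integer. ∎

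### 2.3 Number of prefixes

A *prefix* of a schedule is the set of its first $k$ jobs, for any $k$ up to the number of jobs in the head. A *pattern* is a multiset of positive integers with sum at most $\epsilon$. There are $2^{O(\sqrt\epsilon)}$ patterns (Hardy and Ramanujan, 1918).

Set $\varphi(\epsilon)=2^{O(\sqrt\epsilon)}$ for $1|\overline\Delta\le\epsilon|f$, and also for $1|\Delta_{max}\le\epsilon|\overline T$ with monotone $\pi^*$. In the other cases set $\varphi(\epsilon)=2^{O(\epsilon)}$.

**Property 2.** *In $\varphi(\epsilon)n^{O(1)}$ steps one can list a family $\mathcal F$ of job sets that contains every prefix of some optimal schedule satisfying Property 1.*

*Proof.* Start from the schedule of Property 1. The changes below keep all completion times multiples of $1/b$. We give short descriptions of the new part and the old part of a prefix. The family $\mathcal F$ is obtained by enumerating all descriptions.

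*New jobs.* Index the new jobs by nondecreasing due date, or by nonincreasing weight for $\overline{wC}$. If $f\ne\overline U$, exchanging new jobs of equal length into index order does not increase $f$. The new part of a prefix is then determined by the pattern of its lengths.

For $f=\overline U$, first move all tardy new jobs to the end, leaving the other jobs in place. Let $E$ be the end of the head. Call a new job *urgent* if $d_j<E$. There are at most $n+1$ possible sets of urgent jobs. Now treat each length separately.

- Non-urgent jobs are on time anywhere in the head. We give their positions in the head to the non-urgent jobs of smallest index, in index order. This only increases the due dates found at later positions.
- Urgent jobs are on time in the head and tardy after it. If $k$ of them are in the head, we give their positions to the $k$ urgent jobs of largest index, in index order. These are again on time.

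The new part of a prefix is now determined by the set of urgent jobs and three patterns: those of the non-urgent jobs in the prefix, the urgent jobs in the head, and the urgent jobs in the prefix.

*Old jobs.* Number the old jobs as in $\pi^*$. Consider a prefix that ends at time $t$, and let $r$ be the number of old jobs with $C_j^*\le t$. Let $A$ be the set of old jobs $j>r$ in the prefix, and $B$ the set of old jobs $j\le r$ outside it. Since all lengths are at least 1,
$$\Delta_j\ge C_j^*-t>j-r-1\quad(j\in A),\qquad \Delta_j>t-C_j^*\ge r-j\quad(j\in B).$$
The old part is therefore determined by $r$ and two sets of nonnegative integers. Under maximum disruption these integers are less than $\epsilon$, which leaves $4^\epsilon$ choices. Under total disruption their sum is at most $\epsilon$, which leaves $2^{O(\sqrt\epsilon)}$ choices.

Finally, consider $1|\Delta_{max}\le\epsilon|\overline T$ with monotone $\pi^*$. Suppose that old jobs $i<j$ have equal length and $C_j<C_i$. Then $C_j^*-\epsilon\le C_j<C_i\le C_i^*+\epsilon$, so exchanging them is feasible. As $d_i\le d_j$, the exchange does not increase $\overline T$. We may thus assume that old jobs of equal length keep their order. The old part is then determined by $r$ and the multisets of lengths in $A$ and $B$.

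In each of $A$ and $B$, the values $C_j^*$ lie in an interval of length $\epsilon$. So all jobs of the set except its first have total length at most $\epsilon$. Each multiset is thus described by at most one job and one pattern. ∎

## 3 Complexity results

Table 1 summarizes the main results of this section.

| Constraint | $f$ | $\pi^*$ | Achievable | Impossible under ETH |
|---|---|---|---|---|
| $\Delta_{max}\le\epsilon$ | $\overline U$ | any optimal | $2^{O(\epsilon)}$ | $2^{O(\epsilon/\log^3\epsilon)}$ |
| $\Delta_{max}\le\epsilon$ | $\overline T$ | monotone optimal | $2^{O(\sqrt\epsilon)}$ | $2^{o(\sqrt\epsilon)}$ |
| $\overline\Delta\le\epsilon$ | $\overline U,\ \overline T,\ L_{max}$ | any optimal | $2^{O(\sqrt\epsilon)}$ | $2^{o(\sqrt\epsilon/\log^2\epsilon)}$ |

*Table 1: Dependence of the running time on the threshold.*

The algorithm is a dynamic program over a restricted family of prefixes, in the spirit of Balas (1999).

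**Theorem 1.** *Let $f\in\{\overline U,\overline T,L_{max},\overline{wC}\}$. Problem $1|\Delta_{max}\le\epsilon|f$ can be solved in time $O^*(2^{O(\epsilon)})$. Problem $1|\overline\Delta\le\epsilon|f$ can be solved in time $O^*(2^{O(\sqrt\epsilon)})$, and so can $1|\Delta_{max}\le\epsilon|\overline T$ if $\pi^*$ is monotone.*

*Proof.* Try every $b\le n$. A state $(Y,t,\delta)$ stands for the schedules of a set $Y\in\mathcal F$ that end at time $t$ and have (maximum or total) disruption $\delta$. Both $t-p(Y)$ and $\delta$ range over the multiples of $1/b$ in $[0,\epsilon]$. For each state we store the least cost. A transition appends an idle period, possibly empty, and one job.

From every state with $J^O\subseteq Y$, we schedule the remaining new jobs optimally from time $t$. This takes polynomial time for $L_{max}$ (EDD), $\overline{wC}$ (Smith's rule) and $\overline U$ (Moore, 1968). For $\overline T$ it takes pseudo-polynomial time after scaling by $b$ (Lawler, 1977).

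All schedules obtained are feasible, and by Properties 1 and 2 the best one is optimal. For each $b$ there are at most $|\mathcal F|(n\epsilon+1)^2$ states, each with at most $n(n\epsilon+1)$ transitions. ∎

For $f\neq\overline T$, the hidden factor is polynomial in the binary input length.

We turn to lower bounds. ETH states that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$. It implies that 3-SAT has no algorithm subexponential in the number of clauses (Impagliazzo, Paturi and Zane, 2001).

Call a formula *restricted* if each clause has one to three literals, and each variable occurs exactly twice positively and once negatively. As in Tovey (1984), give each occurrence its own copy of the variable and link the copies by a cycle of implications. Negating copies where necessary then gives a restricted formula of linear size. So under ETH, restricted formulas with $m$ occurrences cannot be decided in time $2^{o(m)}$.

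All reductions below run in polynomial time and produce scheduling data polynomial in $m$.

### 3.1 Number of tardy jobs under maximum disruption

Here the threshold must be almost linear in $m$, so we can only afford short jobs. We encode the formula in the order of the due dates, using sums of reciprocals of small primes.

A *valid orientation* of a graph with edge weights $q_e$ and vertex bounds $\beta_v$ assigns each edge to one of its ends, so that every vertex $v$ receives weight at most $\beta_v$. Encoding satisfiability by such orientations is standard in graph balancing (Ebenlendr, Krčál and Sgall, 2014). We combine it with bit-by-bit routing in a hypercube.

**Proposition 1.** *From a restricted formula one can compute in polynomial time a graph of maximum degree 3 with $O(m\log m)$ edges, together with weights $q_e$, integer bounds $0\le\beta_v\le\sum_{e\ni v}q_e$ and rational numbers $z_v\in[0,2)$, such that:*

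1. *the weights are odd primes of size $O(\log m\log\log m)$, and edges with a common end have different weights;*
2. *$|z_u-z_v|=1/q_e$ for every edge $e=uv$, and $z_u-z_v$ is not an integer for any $u\ne v$;*
3. *a valid orientation exists if and only if the formula is satisfiable.*

*Proof.* Let $\ell=\lceil\log_2(m+1)\rceil$. Split the $2\ell+3$ smallest primes above $2\ell+11$ into two sets $\mathcal A,\mathcal B$ of size $\ell$ and three primes $\rho_1,\rho_2,\rho_3$. These primes are $O(\ell\log\ell)$. Give the variables $x$ distinct nonempty sets $A_x\subseteq\mathcal A$, and the clauses $c$ distinct nonempty sets $B_c\subseteq\mathcal B$.

The vertices are sets of primes. An edge adds or deletes one prime, which is its weight. Suppose that $x$ occurs as the $j$-th literal of $c$. Let $a$ be 3, 5 or 11 according as this is the first positive, the second positive or the negative occurrence of $x$. Join $A_x$ to $B_c$ by the following path:

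- add $a$, add the elements of $B_c$ one at a time, and add $\rho_j$;
- then delete $a$, delete the elements of $A_x$ one at a time, and delete $\rho_j$.

An inner vertex that contains 3, 5 or 11 determines $(x,a)$. Any other inner vertex contains $\rho_j$ and determines $(c,j)$. Hence the paths are internally disjoint, and their union satisfies (1).

Set $z_v=\sum_{q\in v}1/q$, which is less than $\frac13+\frac15+\frac1{11}+1<2$. For $u\ne v$, a prime that belongs to exactly one of $u,v$ divides the reduced denominator of $z_u-z_v$. This gives (2).

At an inner vertex, let $\beta_v$ be the larger of the two weights, so that it can receive either edge but not both. At a clause vertex, let $\beta_v$ be the sum of the weights minus 1, so that it must refuse an edge. At a variable vertex, let $\beta_v=11$. It can then receive its two positive edges or its negative edge, but not edges of both signs.

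In a valid orientation, an edge refused by a clause forces its whole path towards the variable. The literals of these paths are consistent and satisfy all clauses. Conversely, given a satisfying assignment, orient the paths of true literals towards their variables and the other paths towards their clauses. ∎

**Theorem 2.** *Under ETH, problem $1|\Delta_{max}\le\epsilon|\overline U$ with an arbitrary optimal $\pi^*$ cannot be solved in time $O^*(2^{O(\epsilon/\log^3\epsilon)})$, even if no job is tardy in $\pi^*$.*

*Proof.* Take the graph of Proposition 1, and let $Q=\sum_eq_e=O(m\log^2m\log\log m)$. We write every edge as $e=uv$ with $z_u<z_v$, and call $u$ its left end and $v$ its right end. Let $E^+(v)$ and $E^-(v)$ be the sets of edges with left end $v$ and with right end $v$, respectively.

*The instance.* Each job $j$ is labelled with an interval $[\alpha_j,\omega_j)\subseteq[0,3)$. The *load* of a set of jobs at a point $y$ is the total length of its jobs whose intervals contain $y$. Define the integer step function
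$$g=4\sum_{e=uv}q_e\,\mathbf 1_{[z_u+1,\,z_v+1)}+4\sum_v\Big(\beta_v-\sum_{e\in E^-(v)}q_e\Big)\mathbf 1_{[z_v,\,z_v+1)},$$
and let $\gamma=\max g\ge 0$. The old jobs are:

- for each edge $e=uv$, two *main* jobs of length $4q_e$, with intervals $[z_u,z_v)$ and $[z_u+1,z_v+1)$;
- for each vertex $v$, $\beta_v$ *main* jobs of length 4, with interval $[z_v,z_v+1)$;
- for each integer $k\ge1$ and each maximal interval of $\{y\in[0,3):\gamma-g(y)\ge k\}$, one unit job with that interval.

The old unit jobs have load $\gamma-g$. Their number is at most $\gamma$ plus the total variation of $g$, which is $O(Q)$. Hence $P_O=O(Q)$.

There are $P_O$ new jobs, each of unit length and with interval $[0,3)$. Set $\epsilon=\gamma+P_O=O(Q)$. All unit jobs together then have load $\epsilon-g$.

Let $\pi^*$ order the old jobs by nondecreasing $\omega_j$. With $R(y)=p(\{i\in J^O:\omega_i\le y\})$, give every job the due date $d_j=\epsilon+R(\alpha_j)$. As $\epsilon\ge P_O$, no job is tardy in $\pi^*$, so $\pi^*$ is optimal. For the same reason, the constraints $C_j\ge C_j^*-\epsilon$ always hold.

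*Step 1: some feasible schedule has all jobs of a set $S$ on time if and only if the load of $S$ never exceeds $\epsilon$.*

Take such a schedule and a point $y$. The old jobs with $\omega_i\le y$ form an initial part of $\pi^*$, so they complete by time $R(y)+\epsilon$. So do the jobs of $S$ whose intervals contain $y$. The two sets are disjoint, so the load at $y$ is at most $\epsilon$.

Conversely, give the jobs of $S$ the key $\alpha_j$ and the other old jobs the key $\omega_j$. Process them by nondecreasing key without idle time. Among equal keys, put the jobs outside $S$ first, in the order of $\pi^*$. Put the remaining new jobs last.

- Let $j\in S$. Every job $i$ up to and including $j$ either is old with $\omega_i\le\alpha_j$, or contributes to the load of $S$ at $\alpha_j$. Hence $C_j\le d_j$. If $j$ is old, then also $d_j\le C_j^*+\epsilon$.
- Let $j\notin S$ be old. Every job up to and including $j$ either is an old job no later than $j$ in $\pi^*$, or contributes to the load of $S$ just left of $\omega_j$. Hence $C_j\le C_j^*+\epsilon$.

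*Step 2: counting on-time jobs.* Let $\mu_j=p_j(\omega_j-\alpha_j)$. Then $\mu_j=4$ for main jobs and $\mu_j\le3$ for unit jobs. The sum of $\mu_j$ over $S$ is the integral of the load of $S$. So if this load never exceeds $\epsilon$,
$$4|S|=\sum_{j\in S}\mu_j+\sum_{j\in S\text{ unit}}(4-\mu_j)\le3\epsilon+\sum_{j\text{ unit}}(4-\mu_j)=:4\Lambda .$$
Equality holds exactly when $S$ contains all unit jobs and has load $\epsilon$ on all of $[0,3)$. By Step 1, the optimum is therefore at most $n-\Lambda$ if and only if some set of main jobs has load exactly $g$.

*Step 3: sets of load $g$.* Describe a set of main jobs by $\chi_e,\chi'_e\in\{0,1\}$ for the first and second job of edge $e$, and by the number $\eta_v\in\{0,\dots,\beta_v\}$ of jobs of vertex $v$. Its load equals $g$ if and only if the two functions have the same jumps. The points $z_v$ and $z_v+1$ are all distinct. Comparing the jumps at $z_v$, and the sums of the jumps at $z_v$ and $z_v+1$, gives the following conditions for every $v$:
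$$\eta_v+\sum_{e\in E^+(v)}q_e\chi_e+\sum_{e\in E^-(v)}q_e(1-\chi_e)=\beta_v,\tag{1}$$
$$\sum_{e\in E^+(v)}q_e(\chi_e+\chi'_e-1)=\sum_{e\in E^-(v)}q_e(\chi_e+\chi'_e-1).\tag{2}$$

Assign $e$ to its left end if $\chi_e=1$, and to its right end otherwise. Then (1) says that $v$ receives weight $\beta_v-\eta_v$, so the orientation is valid. Conversely, a valid orientation gives a solution of (1), and $\chi'_e=1-\chi_e$ satisfies (2).

Thus the optimum is at most $n-\Lambda$ if and only if the formula is satisfiable. Since $\epsilon=O(Q)$, we have $\epsilon/\log^3\epsilon=o(m)$, and the theorem follows. ∎

### 3.2 Total tardiness under maximum disruption

The remaining reductions start from the following problem, which we call ORDERED PACKING. There are bins $1,\dots,K$ with integer capacities $c_i$, and items $k$ with positive integer sizes $a_k$ and limits $\lambda_k$. Each item $k$ must be put in a bin of index at most $\lambda_k$, without exceeding the capacities. We need this problem to be hard with numbers that are only linear in $K$.

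**Proposition 2.** *Under ETH, ORDERED PACKING cannot be solved in time $2^{o(K)}$, even with $2K$ items of size $O(K)$ and with $2K<c_i\le10K+20$ for all $i$.*

*Proof.* Number the occurrences of a restricted formula $e=1,\dots,m$. Let $K=2m$ and $Z=4m+5$.

- Occurrence $e$ has a *variable bin* and a *clause bin*, both of capacity $4Z+4e$. As an exception, the variable bin of a second positive occurrence has capacity $4Z+4e-1$.
- The three variable bins of a variable form a group, as do the clause bins of a clause. Bins are numbered group by group.
- Occurrence $e$ has two *tokens* with limit $K$. The small one has size $Z+4e$. The large one has size $Z+4e+1$ if $e$ is positive, and $Z+4e+2$ if $e$ is negative.
- Each group has as many *fillers* as bins, and their limit is the last bin of the group. A filler of type $h$ has size $3Z-h$. A variable has fillers of types 0, 1 and 2. A clause has one filler of type 0, and its other fillers have type 2.

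Suppose that the formula is satisfiable. In the variable bins of the negative, first positive and second positive occurrence of a variable, put fillers of types $(0,1,2)$ if the variable is true, and of types $(2,0,1)$ if it is false. In each clause, put the filler of type 0 in the bin of a true literal. For a true literal, put the large token in the variable bin and the small one in the clause bin. For a false literal, do the opposite. All capacities are respected.

Conversely, take a packing. Two fillers do not fit together, so every bin has exactly one. By the limits and induction over the groups, each filler is in its own group.

The room left in a bin of $e$ is at most $Z+4e+2<2Z$. So every bin holds exactly one token, and a bin of $e$ cannot hold a token of an occurrence $e'>e$. By downward induction on $e$, the tokens of $e$ are in the bins of $e$.

Select $e$ if its large token is in its variable bin. In each clause, the bin with the filler of type 0 holds a small token, so its occurrence is selected.

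Now suppose that the negative occurrence of a variable is selected. Its variable bin then has the filler of type 2. The variable bin of the second positive occurrence needs type at least 1 to hold any token. So it has type 1, and that of the first positive occurrence has type 0. Neither has room for its large token. The selected literals are thus consistent and satisfy the formula. ∎

The next proof uses a pair of old jobs that can be swapped only at one exact time. Such a pair appears in the reduction from 2-PARTITION of Rener et al. (2023). We use one pair per bin.

**Theorem 3.** *Under ETH, problems $1|\Delta_{max}\le\epsilon|\overline T$ and $1|\Delta_{max}\le\epsilon|\overline U$ cannot be solved in time $O^*(2^{o(\sqrt\epsilon)})$, even if $\pi^*$ is an EDD sequence without tardy jobs.*

*Proof.* Take an instance of Proposition 2, and set
$$V=\sum_i c_i,\qquad s_0=V+2,\qquad s_i=s_{i-1}+c_i,\qquad \epsilon=s_K+1=2V+3,\qquad M=(K+3)\epsilon.$$
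Let $\pi^*=(X_1,A_1,B_1,\dots,X_K,A_K,B_K)$, where:

- $X_i$ has length $M$ and due date $C^*_{X_i}+\epsilon$;
- $A_i$ has length $\epsilon+s_i$ and due date $C^*_{A_i}$;
- $B_i$ has length $\epsilon-s_i$ and due date $C^*_{B_i}$.

This is an EDD sequence without tardy jobs, in which $X_i$ starts at $\tau_i=(i-1)(M+2\epsilon)$. The new jobs are:

- $s_0$ unit jobs with due date $\tau_1+\epsilon$;
- for each item $k$, a job of length $a_k$ with due date $\tau_{\lambda_k}+\epsilon$.

Given a packing, process the unit jobs first. Then, for each $i$, process the items of bin $i$ within $[\tau_i+s_{i-1},\tau_i+s_i]$, and process $X_i,B_i,A_i$ from time $\tau_i+s_i$. These three jobs are shifted by $s_i$, $-\epsilon$ and $\epsilon$. The schedule is feasible, with $\overline T=K\epsilon$ and $\overline U=K$.

Conversely, take a feasible schedule. If an old job $j$ precedes an old job $j'$ in $\pi^*$ but now follows it, then
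$$2\epsilon\ge(C_j-C_j^*)-(C_{j'}-C_{j'}^*)\ge p_j+p_{j'}.$$
So no old job changes its order relative to any $X_i$, and only the pairs $(A_i,B_i)$ can be swapped. For a swapped pair, equality holds. Job $A_i$ then has tardiness exactly $\epsilon$ and completes at $\tau_{i+1}+s_i$.

Note also that a new job with due date $\tau_i+\epsilon$ that follows $X_i$ has tardiness at least $M-2\epsilon>K\epsilon$.

- Suppose that $\overline T\le K\epsilon$. Then all $s_0$ new unit jobs precede $X_1$. A pair that is not swapped therefore has total tardiness at least $2s_0>\epsilon$.
- Suppose that $\overline U\le K$. As $s_0>K$, some new unit job precedes $X_1$. A pair that is not swapped therefore has two tardy jobs.

In both cases, all pairs are swapped and all new jobs are on time. Put an item in bin $i$ if $A_i$ is the first of $A_1,\dots,A_K$ to follow it. Item $k$ precedes $X_{\lambda_k}$, so the limits are respected. The completion times of the jobs $A_i$ leave exactly $c_i$ time units for the items of bin $i$. This gives a packing.

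Since $\epsilon=O(K^2)$, the theorem follows from Proposition 2. ∎

### 3.3 Total disruption

The reductions of Hall and Potts (2004) and Rener et al. (2023) open one gap per bin by moving an old job to the end of the schedule. Applied to Proposition 2, their construction gives the following bound.

**Proposition 3.** *Under ETH, problem $1|\overline\Delta\le\epsilon|f$ with $f\in\{\overline U,\overline T,L_{max}\}$ cannot be solved in time $O^*(2^{o(\epsilon^{1/3})})$, even if $\pi^*$ is an EDD sequence.*

*Proof.* We may assume that the items have total size at most $V=\sum_ic_i$. Adding unit items with limit $K$ makes the total exactly $V$ without changing the answer.

Let $\pi^*=(F_1,u_1,\dots,F_K,u_K)$, where $F_i$ has length $c_i$, $u_i$ has length 1, and all due dates are $2V+K$. Item $k$ is a new job of length $a_k$ with due date $C^*_{F_{\lambda_k}}$. Let $\epsilon=O(K^3)$ be the total delay of the jobs $F_i$ when they are processed from time $V+K$, shortest first. A packing gives a feasible schedule without tardy jobs, in which bin $i$ takes the place of $F_i$.

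Conversely, take a feasible schedule without tardy jobs. Since $c_i>2K$ and all new jobs are due before $V+K$, every $F_i$ follows all new jobs. Suppose that $h$ of the jobs $u_i$ follow some $F_j$. The jobs $F_i$ then start no earlier than $V+K-h$, so their disruption is at least $\epsilon-hK$. Each of the $h$ jobs is delayed by more than $K$. Hence $h=0$, no $u_i$ moves, and the new jobs form a packing. ∎

This construction moves $K$ jobs over a distance of order $K^2$. To open $K$ gaps at a total cost close to $K^2$, we move jobs along a binary tree. Two jobs move into the place of a nearby job of their combined length, which moves on in the same way.

**Theorem 4.** *Under ETH, problem $1|\overline\Delta\le\epsilon|f$ with $f\in\{\overline U,\overline T,L_{max}\}$ and an arbitrary optimal $\pi^*$ cannot be solved in time $O^*(2^{o(\sqrt\epsilon/\log^2\epsilon)})$. This holds even for deciding whether there is a feasible schedule without tardy jobs.*

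*Proof.* Take an instance of Proposition 2. Append bins of capacity 0 until $K=2^D$ with $D\geq1$. This at most doubles $K$. Let $W=25D^2K$, so that $c_i\le W$ for all $i$.

*The instance.* Consider the complete binary tree with leaves $1,\dots,K$ from left to right. Set $p_i=4W+c_i$ for a leaf $i$. For an internal node $v$, let $p_v$ be the sum of the values of its two children.

Starting at time 0, go through the nodes in postorder. For each node $v$, reserve a *wall* of length $W$, followed by a *slot* $[s_v,t_v]$ of length $p_v$. The slot of the root comes last. The schedule $\pi^*$ consists of:

- $W$ unit jobs in each wall, each with $d_j=C_j^*$;
- for each node $v$ other than the root, a job $v$ that fills its slot and is due at the end of its parent's slot.

No job is tardy in $\pi^*$, and the first job has $p_j=d_j=1$. So $\pi^*$ is optimal for all three objectives. The new jobs are:

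- for each leaf $i$, a *plug* of length $4W$ with due date $t_i$;
- for each item $k$, a job of length $a_k$ with due date $t_{\lambda_k}$.

For an internal node $v$ with children $u,u'$, where $p_u\le p_{u'}$, let
$$\epsilon_v=(s_v+p_u-t_u)+(t_v-t_{u'}).$$
This is the disruption caused by moving $u$ and $u'$, in this order, into the slot of $v$. Set $\epsilon=\sum_v\epsilon_v$.

The walls and slots have total length at most $2KW+5(D+1)KW\le12DKW$. Each $\epsilon_v$ is at most twice the length of the time interval reserved for the subtree of $v$. These intervals are disjoint for nodes of equal height, and internal nodes have $D$ different heights. Therefore
$$\epsilon\le24D^2KW<W^2.\tag{3}$$

Given a packing, leave the walls in place and move every job $v$ into its parent's slot as above. Process plug $i$ and the items of bin $i$ in the slot of leaf $i$. No job is tardy, and $\overline\Delta=\epsilon$.

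Conversely, take a feasible schedule without tardy jobs. Call the plugs and the jobs $v$ *long*. Each has length at least $4W$. Let $\Gamma_v$ be the total disruption of the unit jobs of the wall of $v$. We use the following fact:
$$\text{if a long job is in process throughout }[s_v-y,s_v]\text{ with }y>0,\text{ then }\Gamma_v\ge Wy.\tag{4}$$
Indeed, the $W$ jobs of the wall are due by $s_v$, so they must complete by $s_v-y$. The sum of their completion times thus decreases by at least $Wy$.

*Step 1: every long job is close to its intended slot.* By (3) and (4), no long job covers a whole wall. Each long job is longer than a wall and completes by the end of the last slot. It therefore overlaps exactly one slot, say that of $v$, and lies within $[s_v-W,t_v+W]$. We say that it is *housed* at $v$. The long jobs housed at $v$ have total length at most $p_v+2W$.

The long jobs with due date $t_v$ are the plug of $v$ or the two children of $v$. They are housed at $v$ or at an earlier node, and their total length is at least $p_v-W$. If they are all housed at $v$, there is no room for another long job at $v$. By induction along the postorder, the long jobs housed at $v$ are exactly those with due date $t_v$.

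*Step 2: the walls do not move.* Let $v$ be an internal node, and suppose that the first of its children to be processed starts at $s_v-y$. Then $y\le\Gamma_v/W$. This is trivial for $y\le0$, and follows from (4) and Step 1 for $y>0$.

The completion times of the two children sum to at least $2(s_v-y)+p_u+p_v$, where $u$ is the shorter child. Their total disruption is thus at least $\epsilon_v-2\Gamma_v/W$. Summing over all old jobs gives
$$\epsilon\ge\overline\Delta\ge\epsilon+\Big(1-\frac2W\Big)\sum_v\Gamma_v .$$
Hence $\Gamma_v=0$ for every node $v$.

All other jobs now lie inside slots. The slot of each internal node is filled by its children. The slot of leaf $i$ contains its plug and has $c_i$ time units left. By the due dates, the items form a packing.

Finally, $K\le\epsilon<W^2=O(K^2\log^4K)$, so $\sqrt\epsilon/\log^2\epsilon=O(K)$. The theorem follows from Proposition 2. ∎

The optimum of $\overline U$ and $\overline T$ is zero on the positive instances. The same time bound therefore excludes any finite approximation ratio for these two objectives.

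## 4 Conclusions

We studied the running time of single machine rescheduling as a function of the disruption threshold. Under ETH and for arbitrary optimal initial schedules, the best possible dependence is $2^{\epsilon^{1-o(1)}}$ for $\overline U$ under maximum disruption, and $2^{\epsilon^{1/2-o(1)}}$ for $\overline U$, $\overline T$ and $L_{max}$ under total disruption. For $\overline T$ under maximum disruption with a monotone initial schedule, it is $2^{\Theta(\sqrt\epsilon)}$.

Some gaps remain. The initial schedules in Theorems 2 and 4 are optimal but need not be EDD sequences. For EDD initial schedules, our results place the power of $\epsilon$ in the exponent between $1/2$ and $1$ for $\overline U$ under maximum disruption, and between $1/3$ and $1/2$ for the three due date objectives under total disruption. For $\overline T$ under maximum disruption without monotonicity, it lies between $1/2$ and $1$. For $1|\overline\Delta\le\epsilon|\overline{wC}$ we have proved only the upper bound.
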